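# Ano at the Edge of Stability: Slower Is Not Always Safer

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rates are usually tuned on the premise that a minimum is stable below a single threshold, and that momentum raises this threshold. We show that both parts of the premise fail for Ano, an optimizer that multiplies the sign of its momentum by the magnitude of the current gradient. On a parabola with a frozen preconditioner, Ano reduces exactly to a skew tent map. This determines all of its stable learning rates. They form four separate intervals at the default momentum, and about $\log_2\frac1{1-\beta_1}$ intervals as $\beta_1\to1$. For general Hessians, the largest preconditioned sharpness that guarantees stability is $\Theta(1-\beta_1)$, against $\Theta(1/(1-\beta_1))$ for Adam. Both phenomena persist near a minimum when the preconditioner adapts. When its stabilizer is small, the adaptive algorithm can have arbitrarily many attracting cycles on one parabola, each at a different edge of stability.

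## 1 Introduction

Stability on quadratics is the standard first test of a learning rate. Gradient descent passes it when the learning rate times the largest curvature is below $2$. Adam with a frozen preconditioner passes it when the preconditioned version of this quantity is below $2(1+\beta_1)/(1-\beta_1)$. These thresholds also predict where the curvature settles in full-batch training of neural networks (Cohen et al., 2021; 2022).

Ano (Kegreisz, 2025) replaces Adam's numerator $m_k$ by $|g_k|\operatorname{sign}(m_k)$. Its convergence analysis uses vanishing learning rates, and its author lists instability among its limitations. We ask: **for which constant learning rates is a minimum stable for Ano?**

Linearization cannot answer this, because the update is not differentiable at the minimum. When momentum and gradient disagree in a coordinate, Ano takes a full gradient *ascent* step there. These steps grow until the momentum changes sign.

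Our contributions are the following:

- We determine the exact stable set for diagonal Hessians. It is interrupted by explicit windows of divergence, so lowering the learning rate can turn convergence into divergence.
- We prove that the stability threshold over all Hessians has order $1-\beta_1$. The matching counterexample holds on an open set of strongly convex quadratics and an open cone of states.
- We transfer both results to the adaptive algorithm, and show that it has several coexisting edges of stability in dimension one.

## 2 Related Work

**Stability thresholds.** The frozen-preconditioner model is from Cohen et al. (2022). Dereich et al. (2025) compute stability regions for Adam and other standard methods. Loh et al. (2026) identify the threshold $2\epsilon/\lambda_{\max}$ for RMSProp on positive definite quadratics. We know of no earlier stability analysis of Ano.

**Cycles and multiple edges.** Two-cycles are known for Adam (Bock and Weiß, 2019) and for Grams (Cao et al., 2024), which splits sign and magnitude in the opposite way to Ano. Itin (2026) reports coexisting attractors for nonlinear momentum maps. Closest to our last result, Zaika and Shumaylov (2026) construct norms on $\mathbb R^2$ for which non-Euclidean gradient descent has arbitrarily many thresholds, attached to different directions.

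**Tools.** Attracting cycles of skew tent maps are classical (Ito et al., 1979; Cheng and Palmer, 2017), and the right endpoints of our windows are their known existence boundaries. We rederive the few facts we need. Rotational and cyclic symmetry was used by Goujaud et al. (2023) to construct cycles of the heavy-ball method.

**Discussion.** The new ingredients here are the reduction of Ano to a tent map, the resulting growth rates, and a divergent travelling wave on a quadratic. Our multiple edges arise in a single direction, for an unmodified optimizer.

## 3 Algorithm

We study Ano with exact gradients $g_k=\nabla f(x_k)$, a constant learning rate $\eta$, and no weight decay. All operations are coordinatewise:

$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\\
v_k&=\beta_2v_{k-1}-(1-\beta_2)\operatorname{sign}(v_{k-1}-g_k^2)\,g_k^2,\qquad \hat v_k=\frac{v_k}{1-\beta_2^k},\\
x_{k+1}&=x_k-\frac{\eta}{\sqrt{\hat v_k}+\epsilon}\,|g_k|\operatorname{sign}(m_k).
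\end{aligned}
$$

**Hyperparameters.** We write $\beta=\beta_1\in(0,1)$ and $\alpha=1-\beta$. The default is $\beta=0.92$. We take $\epsilon>0$, $\operatorname{sign}(0)=0$, and $\beta_2\in[\frac12,1)$, which keeps $v_k\ge0$.

**Frozen preconditioner.** Replace $\sqrt{\hat v_k}+\epsilon$ by a fixed positive diagonal matrix $P$, and let $f$ be quadratic with minimizer $0$. Rescaling $x$ by $(P/\eta)^{1/2}$ preserves all signs and gives *frozen Ano*:

$$
g_k=Hx_k,\qquad m_k=\beta m_{k-1}+\alpha g_k,\qquad x_{k+1}=x_k-|g_k|\operatorname{sign}(m_k). \tag{1}
$$

Here $H=\eta P^{-1/2}\nabla^2f\,P^{-1/2}$. We call $\lambda_{\max}(H)$ the *sharpness*. It is proportional to the learning rate.

**Stability.** The state is $\xi_k=(x_k,m_{k-1})$. We call (1) *stable* if there are $C>0$ and $q<1$ such that $\|\xi_k\|\le Cq^k\|\xi_1\|$ for all $k$ and all $\xi_1$.

## 4 Analysis

### 4.1 Diagonal Hessians

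The coordinates of a diagonal problem evolve independently, so let $H=h>0$ be a scalar. For $h>1$ define

$$
\mu_n(h)=(h-1)(h+1)^{n-1},\qquad a_n(h)=\sum_{j=1}^n\frac{\mu_j(h)}{\beta^j},\qquad a_0=0.
$$

Let $h_n>1$ solve $\mu_n(h_n)=1$. For $n\ge2$ let $\bar h_n>1$ solve $a_{n-1}(\bar h_n)=1$, and set $\bar h_1=\infty$. The *$n$-th window* is $[h_n,\bar h_n)$, which may be empty.

**Main result.**

**Theorem 1 (Exact stable set).**

*(a) Frozen Ano is stable if and only if $h$ lies in no window.*

*(b) If $h$ lies in the $n$-th window and $m_0=0$, then $x_{k+n}=-\mu_n(h)x_k$ for all $k$. The same identity holds for all large $k$ from almost every initial state.*

*(c) There are numbers $0=b_1<b_2<\dots<1$ such that the $n$-th window is nonempty exactly when $\beta>b_n$. The stable set has one connected component for each nonempty window. Their number is $(1+o(1))\log_2\frac1{1-\beta}$ as $\beta\to1$.*

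| $n$ | Nonempty for $\beta>$ | $h_n$ | $\bar h_n$ at $\beta=0.92$ |
|---|---|---|---|
| 1 | 0 | 2 | $\infty$ |
| 2 | $\sqrt2-1$ | $\sqrt2$ | 1.92 |
| 3 | 0.784 | 1.2056 | 1.2657 |
| 4 | 0.917 | 1.1069 | 1.1077 |

*Table 1: The four nonempty windows at the default momentum. Decimals other than 1.92 are rounded.*

**Proof sketch.** The ratio of momentum to gradient follows a skew tent map. A trajectory splits into excursions, each made of one overshooting descent step followed by ascent steps. An excursion of length $n$ multiplies $|x|$ by $\mu_n$. Only the longest possible excursion can fail to contract, and when it does, it repeats forever. The full proof is in Appendix A.

**Discussion.** At the default momentum, frozen Ano diverges at $h=1.25$, converges at $1.3$, diverges at $1.5$, and converges at $1.95$. Its first instability is a step function of $\beta$, with values $2,\sqrt2,h_3,\dots$ decreasing to $1$. Frozen Adam with $\beta=0.92$ is stable on all of $(0,48)$.

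### 4.2 General Hessians

Sharpness at most $1$ is safe on every diagonal problem, whatever the momentum. This fails once coordinates interact.

**Main result.**

**Theorem 2 (Threshold over all Hessians).** *There is an absolute constant $C$ such that, for every $\beta\in(0,1)$:*

*(a) Frozen Ano is stable for every positive definite $H$, in any dimension, with $\lambda_{\max}(H)\le(1-\beta)/\sqrt2$.*

*(b) In some dimension $d\le C/(1-\beta)$, there is a nonempty open set of positive definite $H$ with $\lambda_{\max}(H)\le C(1-\beta)$ for which the loss grows exponentially from every state in a nonempty open cone.*

**Proof sketch.** For (a), we bound the ascent steps by the lag of the momentum. For (b), we arrange the coordinates on three rings and let the gradient travel around them as a wave. A pure sinusoid loses no energy to leading order, because its ascent and descent phases cancel. A small third harmonic tips the balance toward ascent. We choose a Hessian that reproduces this wave, and a phase for the harmonic that makes the growing wave attracting. The full proof is in Appendix B.

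**Discussion.** Lengthening the momentum window raises Adam's threshold and lowers Ano's, and the two differ by a factor of order $(1-\beta)^{-2}$. In particular, no positive sharpness is safe for all $\beta$.

The cone in (b) can be reached from $m_0=0$ by moving the minimizer once. Indeed, placing it elsewhere during the first step makes $g_1$ arbitrary, and $\xi_2=(x_1-g_1,\alpha g_1)$ then ranges over all states as $x_1$ and $g_1$ vary.

## 5 Extension

We now restore the second-moment recursion. Close to a minimum the denominator is close to $\epsilon$, and the frozen results carry over.

**Theorem 3 (Local stability of Ano).** *Let $f$ be $C^2$ near a critical point $x^\star$, let $H=(\eta/\epsilon)\nabla^2f(x^\star)$ be positive definite, and let $v_0=0$.*

*(a) Suppose $\lambda_{\max}(H)\le(1-\beta)/\sqrt2$, or $H$ is diagonal with no diagonal entry in any $[h_n,\bar h_n]$. Then runs starting sufficiently near $(x^\star,0)$ stay near it and converge to it exponentially.*

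*(b) Suppose $d=1$ and $H\in(h_n,\bar h_n)$. Then every run with $m_0=0$ and $x_1\neq x^\star$ near $x^\star$ leaves a fixed neighborhood of $x^\star$.*

*(c) Suppose $H$ is one of the matrices constructed for Theorem 2(b). Then some runs starting arbitrarily near $(x^\star,0)$ leave a fixed neighborhood of $x^\star$.*

In practice $\epsilon$ is tiny, so the minimum itself is unstable. The question is then where the effective sharpness settles. For $f(x)=\lambda x^2/2$, this quantity is $s_k=\eta\lambda/(\sqrt{\hat v_k}+\epsilon)$.

By an *attracting cycle* we mean a periodic orbit of the update without bias correction that attracts all nearby states $(x_k,m_{k-1},v_{k-1})$. We require it to do so with bias correction as well, once $k$ is large.

**Theorem 4 (Coexisting edges).** *Let $f(x)=\lambda x^2/2$ with $\eta\lambda>2\epsilon$. Let $n$ be $2$, $3$, or a sufficiently large power of $4$, and let $\beta>b_n$. For all $\beta_2$ sufficiently close to $1$, Ano has an attracting cycle on which*

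$$
x_{k+n}=-x_k,\qquad s_k=h_n+O(1-\beta_2).
$$

At $\beta=0.92$ and $\beta_2$ near $1$, the same problem and hyperparameters therefore support one edge near $1.4142$ and another near $1.2056$. Taking first $\beta$ and then $\beta_2$ close to $1$ gives arbitrarily many. Both theorems are proved in Appendix C.

## 6 Limitations and Discussion

The results have three limitations. First, the constant in Theorem 2(b) is not explicit, and the example uses a growing dimension and a nonzero initial momentum. It settles the order of the threshold, but not its value at $\beta=0.92$.

Second, Theorem 4 does not say how close to $1$ the parameter $\beta_2$ must be, nor which attractor is reached from $m_0=v_0=0$.

Third, we assume exact gradients and report no experiments. We have not tested whether the windows are visible in network training.

## 7 Conclusion

Combining the momentum sign with the gradient magnitude gives Ano a stability theory unlike that of Adam. Its stable learning rates are disconnected on a parabola, and its guaranteed stable range shrinks in proportion to $1-\beta_1$ on general quadratics. Natural next steps are to find the threshold in fixed dimension and to determine how noise changes the windows.

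## References

- S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. *ICANN*, 2019.
- Y. Cao, X. Li, and Z. Song. Grams: Gradient descent with adaptive momentum scaling. arXiv:2412.17107, 2024.
- K. Cheng and K. Palmer. On the dynamics of skew tent maps. Preprint, 2017.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.
- S. Dereich, R. Graeber, A. Jentzen, and A. Riekert. Asymptotic stability properties and a priori bounds for Adam and other gradient descent optimization methods. arXiv:2509.10476, 2025.
- B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- A. Itin. Physics-inspired optimizers beyond the edge of stability: Period-two orbits and delayed instability. arXiv:2610.27321, 2026.
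- S. Ito, S. Tanaka, and H. Nakada. On unimodal linear transformations and chaos II. *Tokyo Journal of Mathematics*, 2, 1979.
- A. Kegreisz. Ano: Faster is better in noisy landscapes. arXiv:2508.18258, 2025.
- K. Loh, J. D. Mireles James, Z. Xu, and M. Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.
- P. Zaika and Z. Shumaylov. Non-Euclidean gradient descent has many edges of stability. arXiv:2610.15223, 2026.

## Appendix A. Proof for Diagonal Hessians

### A.1 Algorithmic update

If some $x_k=0$, then $x$ stays at zero and $m$ decays geometrically. Otherwise put $r_k=m_k/(\alpha g_k)$. From (1),

$$
x_{k+1}=(1-h\operatorname{sign}r_k)\,x_k,\qquad r_{k+1}=1+\frac{\beta r_k}{1-h\operatorname{sign}r_k}. \tag{2}
$$

For $h>1$ the second equation is the skew tent map

$$
T(r)=\begin{cases}1+\beta r/(h+1),&r\le0,\\ 1-\beta r/(h-1),&r\ge0.\end{cases}
$$

Note that $T\le1$, and that $m_0=0$ gives $r_1=1$.

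For later use, call (1) *robustly stable* if the stability bound holds, with fixed constants, when each occurrence of $\operatorname{sign}(0)$ may take any value in $\{-1,0,1\}$. Such choices do not affect $T$.

### A.2 Preliminary lemmas

**Lemma 1 (Initial phase).** *There is a first index $k_0\ge2$ with $x_{k_0}=0$ or $r_{k_0}>0$. For $k\le k_0$ we have $\|\xi_k\|\le C\beta^k\|\xi_1\|$, with $C$ depending only on $h$ and $\beta$.*

*Proof.* If $r_k\le0$, then $r_{k+1}\ge r_k+1$ unless $x_{k+1}=0$. Hence $k_0$ is finite. Moreover, $r_k\le0$ means $m_kg_k\le0$, so

$$
\beta|m_{k-1}|=|m_k-\alpha g_k|=|m_k|+\alpha h|x_k|.
$$

This gives the bound for $2\le k<k_0$. The first and last steps multiply the norm by at most a constant. ∎

**Lemma 2 (Excursions).** *Let $h>1$ and $r_k=r\in(0,1]$, and let $j$ satisfy $a_{j-1}\le r<a_j$. The ratio is next positive after exactly $j$ steps, when it equals*

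$$
F(r)=\frac{a_j-r}{a_j-a_{j-1}}.
$$

*If $r>a_{j-1}$, all intermediate ratios are negative and $x_{k+j}=-\mu_jx_k$. If $r=a_{j-1}$, then $x_{k+j}=-\mu_{j-1}x_k$. For any choice of $\operatorname{sign}(0)$, we have $|x_{k+j}|\le\mu_j|x_k|$.*

*Proof.* As long as the intermediate ratios are nonpositive, induction on $i\ge1$ gives

$$
T^i(r)=\frac{\beta^i}{\mu_i}(a_i-r).
$$

This is first positive at $i=j$. It vanishes earlier only if $i=j-1$ and $r=a_{j-1}$. By (2), the first step multiplies $x$ by $1-h$, and each step with a negative ratio multiplies it by $1+h$. A step with ratio zero has factor $1$, and a factor of modulus at most $1+h$ under any choice of $\operatorname{sign}(0)$. ∎

### A.3 Main result

*Proof of Theorem 1.* Suppose $h\le1$. From step $k_0$ on, $x_k$ cannot change sign and the momentum agrees with it. Thus $x_{k+1}=(1-h)x_k$, and Lemma 1 gives robust stability.

Now let $h>1$, and define $N$ by $a_{N-1}\le1<a_N$. From step $k_0$ on, the trajectory consists of excursions of length at most $N$. The ratio $r_k$ is bounded there, so $|m_k|\le C|x_k|$. For $j<N$ we have $\mu_j/\beta^j\le a_j\le1$, that is,

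$$
\mu_j\le\beta^j<1\qquad(j<N). \tag{3}
$$

There are three cases.

1. *$\mu_N<1$.* Every excursion multiplies $|x|$ by at most $\mu_N$. Hence (1) is robustly stable.
2. *$a_{N-1}=1$.* An excursion of length $N$ must start at $r=a_{N-1}$, so its factor is $\mu_{N-1}$. By (3), the iteration is stable.
3. *$\mu_N\ge1$ and $a_{N-1}<1$.* On $I=(a_{N-1},1]$ we have
$$
F(r)=1-\frac{\beta^N}{\mu_N}(r-a_{N-1}).
$$
The slope has modulus below $1$, so $F(I)\subset I$. Once the ratio enters $I$, we have $x_{k+N}=-\mu_Nx_k$ forever. Since $1\in I$, this happens from the start when $m_0=0$.

Case 3 says that $h\in[h_N,\bar h_N)$. Conversely, suppose $h\in[h_n,\bar h_n)$. Then $a_{n-1}<1$ gives $N\ge n$, while $\mu_n\ge1$ and (3) give $N\le n$. This proves (a) and the first part of (b).

In Case 3, each branch of $F$ with $j<N$ maps its domain affinely onto $(0,1]$, up to endpoints. The set of $r\in(0,1]$ whose first $t$ excursions all start outside $I$ therefore has measure $a_{N-1}^t\to0$. Preimages of null sets under $T$ are null, which completes (b).

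For (c), the $n$-th window with $n\ge2$ is nonempty exactly when

$$
\varphi_n(\beta):=a_{n-1}(h_n)=\sum_{j=1}^{n-1}(1+h_n)^{j-n}\beta^{-j}<1.
$$

On $(0,1]$, the function $\varphi_n$ decreases from $\infty$ to $\varphi_n(1)=(2-h_n)/h_n<1$. It therefore equals $1$ at a unique point $b_n$. Since $h_{n+1}<h_n$, term $j+1$ of $\varphi_{n+1}$ exceeds term $j$ of $\varphi_n$. Hence $b_{n+1}>b_n$.

The bounds $\varphi_n(1)/\beta\le\varphi_n(\beta)\le\varphi_n(1)/\beta^n$ give $\varphi_n(1)\le b_n\le\varphi_n(1)^{1/n}$. Also $h_n-1=(1+h_n)^{1-n}\le2^{1-n}$, which implies $h_n-1\sim2^{1-n}$. Therefore

$$
\log_2\frac1{1-b_n}=n+O(\log n).
$$

Finally, $a_n(h_n)\ge\beta^{-n}>1$, so $\bar h_{n+1}<h_n$. Consecutive windows are thus separated by stable intervals, and the count follows. ∎

## Appendix B. Proof for General Hessians

### B.1 Safe learning rates

*Proof of Theorem 2(a).* Let $f(x)=\frac12x^\top Hx$, $L=\alpha/\sqrt2$, and $e_k=m_k-g_k$. If $g_{k,i}m_{k,i}\le0$, then $|g_{k,i}|\le|e_{k,i}|$. Also $\|x_{k+1}-x_k\|\le\|g_k\|$. For any choice of $\operatorname{sign}(0)$, smoothness therefore gives

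$$
f(x_{k+1})\le f(x_k)-(1-L/2)\|g_k\|^2+2\|e_k\|^2. \tag{4}
$$

Since $e_{k+1}=\beta(e_k+g_k-g_{k+1})$, we have $\|e_{k+1}\|\le\beta\|e_k\|+\beta L\|g_k\|$. Put $G^2=\sum_{k\le K}\|g_k\|^2$ and $E^2=\sum_{k\le K}\|e_k\|^2$. Minkowski's inequality gives $\alpha E\le\|e_1\|+\beta LG$. By convexity of the square,

$$
2E^2\le\Big(\frac{\sqrt2\,\|e_1\|}{\alpha}+\beta G\Big)^2\le\frac{2\|e_1\|^2}{\alpha^3}+\beta G^2.
$$

Summing (4) now yields

$$
(\alpha-L/2)\,G^2\le f(x_1)+2\|e_1\|^2/\alpha^3.
$$

As $H$ is positive definite, $\sum_{k\ge1}\|\xi_k\|^2\le C'\|\xi_1\|^2$ for a constant $C'=C'(H,\beta)$. The same bound holds from every starting time, so the tail sums contract by the factor $1-1/C'$ at each step. This proves robust stability. ∎

### B.2 Auxiliary quantities

We first describe the counterexample in the limit of infinitely long rings. Identify $y=(y_1,y_3)\in\mathbb C^2$ with $(p_1,p_3,q_1,q_3)\in\mathbb R^4$ through $y_\ell=p_\ell+iq_\ell$. For a small $c>0$, define three waveforms:

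$$
\begin{aligned}
u_1[y](t)&=\operatorname{Re}(y_1e^{it}),\qquad u_3[y](t)=\operatorname{Re}(y_3e^{3it}),\\
u_0[y](t)&=\operatorname{Re}\big(y_1e^{it}+3ic\,y_3e^{i(3t-2c)}\big).
\end{aligned}
$$

The gradient will have profile $y^\star=(1,1)$. If it grows at rate $\gamma$, its time integral has profile $y^\circ=\big(\frac1{\gamma+i},\frac1{\gamma+3i}\big)$. For $b\in\{0,1,3\}$, define a sign pattern $\sigma_b$ and a real symmetric $4\times4$ matrix $W^b$ by

$$
\sigma_b=\operatorname{sign}\big(u_b[y^\star]\,u_b[y^\circ]\big),\qquad y^\top W^by'=\int_0^\pi\sigma_b\,u_b[y]\,u_b[y']\,dt. \tag{5}
$$

The integrands are $\pi$-periodic. Let $\Omega$ multiply $y_\ell$ by $i\ell$, and let $D$ multiply $y_\ell$ by a real number $D_\ell$. Set

$$
A=-\Omega-DW^0-\lambda_1W^1-\lambda_3W^3.
$$

The condition $Ay^\star=\gamma y^\star$ is a system of four linear equations in $(D_1,D_3,\lambda_1,\lambda_3)$.

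### B.3 Lemma for the growing wave

**Lemma 3 (Dominant wave).** *There are $c,\gamma>0$ for which this system is nonsingular and its solution is positive. For this solution, $\gamma$ is a simple eigenvalue of $A$, and all other eigenvalues have smaller real part.*

*Proof.* We take $c$ small, and then $\gamma$ small depending on $c$. We write $\approx$ for equality up to a factor $1+O(c)+O_c(\gamma)$.

**Pure waveforms.** Let $\ell\in\{1,3\}$. As a function of $\ell t$ modulo $\pi$, the pattern $\sigma_\ell$ is $+1$ on $(-\arctan(\gamma/\ell),\pi/2)$ and $-1$ on the complementary open arc. Hence $W^\ell$ is supported on the coordinates $(p_\ell,q_\ell)$, where it equals

$$
\begin{pmatrix}2\gamma/\ell&-1\\-1&0\end{pmatrix}+O(\gamma^2).
$$

**Mixed waveform.** At $\gamma=0$,

$$
u_0[y^\star]=\cos t-3c\sin(3t-2c),\qquad u_0[y^\circ]=\sin t+c\cos(3t-2c).
$$

Each has exactly one zero modulo $\pi$, and it is simple. The zeros are $\pi/2+3c+O(c^2)$ and $-c+O(c^2)$, respectively. Put $\sigma=\operatorname{sign}\sin2t$. For $\pi$-periodic $\psi$ of bounded $C^1$ norm, it follows that

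$$
\int_0^\pi\sigma_0\psi=\int_0^\pi\sigma\psi+2c\,\psi(0)+6c\,\psi(\pi/2)+O(c^2). \tag{6}
$$

The waveforms of the basis vectors $p_1,p_3,q_1,q_3$ are

$$
\cos t,\qquad-3c\sin(3t-2c),\qquad-\sin t,\qquad-3c\cos(3t-2c).
$$

On $[0,\pi]$, the function $\sigma$ is orthogonal to every even $\pi$-periodic function. Moreover $\int\sigma\cos t\sin3t=1$ and $\int\sigma\sin t\cos3t=-1$. Thus (6) gives

$$
\begin{aligned}
&W^0_{p_1p_1}\approx2c,\qquad W^0_{p_1p_3}\approx-3c,\qquad W^0_{q_1q_1}\approx6c,\qquad W^0_{q_1q_3}\approx-3c,\\
&W^0_{q_1p_3}\approx3c\,(2c-6c)=-12c^2,\qquad W^0_{q_3p_1}\approx-3c\,(2c+2c)=-12c^2.
\end{aligned}
$$

Also $W^0_{p_3p_3}$ and $W^0_{q_3q_3}$ are $O(c^2)$, and all entries are $O(1)$. These estimates remain valid for small $\gamma>0$, since the simple zeros move by $O(\gamma)$.

**The linear system.** Put $N_\ell=-W^0_{p_\ell p_1}-W^0_{p_\ell p_3}$, so that $N_1\approx c$ and $N_3\approx3c$. Rows $p_\ell$ and $q_\ell$ of $Ay^\star=\gamma y^\star$ read

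$$
N_\ell D_\ell-\big(2\gamma/\ell+O(\gamma^2)\big)\lambda_\ell=\gamma,\qquad O(1)\,D_\ell+\big(1+O(\gamma^2)\big)\lambda_\ell=\ell.
$$

This pair has determinant $N_\ell+O(\gamma)\ne0$. Solving it gives

$$
\lambda_\ell\approx\ell,\qquad D_1\approx3\gamma/c,\qquad D_3\approx\gamma/c.
$$

**The other eigenvalues.** The matrix $A-\gamma I$ annihilates $y^\star$, so its columns $p_1$ and $p_3$ are opposite. They are therefore determined by the entries

$$
A_{p_1p_3}\approx9\gamma,\qquad A_{p_3p_1}\approx3\gamma,\qquad A_{q_1p_3}\approx36c\gamma,\qquad A_{q_3p_1}\approx12c\gamma.
$$

Its $(p,q)$ block is $\operatorname{diag}(1+\lambda_1,3+\lambda_3)+O_c(\gamma)$. Its $(q,q)$ block is that of $-\gamma I-DW^0$, up to $O(\gamma^2)$. On the quotient by $y^\star$, in the coordinates $(p_1-p_3,q_1,q_3)$, it therefore acts by a matrix that is entrywise

$$
\approx\begin{pmatrix}-12\gamma&2&-6\\-36c\gamma&-19\gamma&9\gamma\\12c\gamma&3\gamma&-\gamma\end{pmatrix}.
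$$

The characteristic polynomial is $z^3+k_2z^2+k_1z+k_0$, with

$$
k_2\approx32\gamma,\qquad k_1\approx144c\gamma,\qquad k_0\approx576c\gamma^2.
$$

All coefficients are positive, and $k_2k_1\approx8k_0$ exceeds $k_0$. By the Routh–Hurwitz criterion, all three roots have negative real part. ∎

### B.4 The finite Hessian

Fix $c$ and $\gamma$ from Lemma 3. For an integer $n>6$, put

$$
\theta=2\pi/n,\qquad\rho=1+\gamma\theta,\qquad\kappa=\alpha/\theta.
$$

Let $R$ multiply $y_\ell$ by $e^{i\ell\theta}$. The discrete momentum profile is

$$
\tilde y^\circ=\theta\,(I-\beta\rho^{-1}R^{-1})^{-1}y^\star,
$$

which tends to $y^\circ$ as $(\theta,\kappa)\to(0,0)$.

Choose a grid $t_j=\tau+j\theta$, $j\in\mathbb Z_n$, that avoids the finitely many zeros of all $u_b[y^\star]$ and $u_b[\tilde y^\circ]$. Define $\tilde\sigma_b$ and $\tilde W^b$ as in (5), with $\tilde y^\circ$ in place of $y^\circ$ and $\frac\pi n\sum_j$ in place of the integral. Outside any fixed neighborhood of the limiting zeros, $\tilde\sigma_b$ eventually equals $\sigma_b$. Hence $\tilde W^b\to W^b$ as $(\theta,\kappa)\to(0,0)$, uniformly in $\tau$.

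Define $\tilde A$ by

$$
I+\theta\tilde A=R^{-1}\Big(I-\theta\big(D\tilde W^0+\lambda_1\tilde W^1+\lambda_3\tilde W^3\big)\Big).
$$

The linear system $\tilde Ay^\star=\gamma y^\star$ converges to the nonsingular system of Lemma 3. Its solution therefore converges to the positive solution found there, and for this solution $\tilde A\to A$.

For bounded $z$ we have $|1+\theta z|=1+\theta\operatorname{Re}z+O(\theta^2)$. Thus there are absolute constants $\theta_0,\kappa_0>0$ such that, whenever $\theta\le\theta_0$ and $\kappa\le\kappa_0$:

- the numbers $D_\ell,\lambda_\ell$ lie between two positive absolute constants;
- $\rho$ is a simple eigenvalue of $I+\theta\tilde A$, and every other eigenvalue has smaller modulus.

Index the coordinates of $\mathbb R^{3n}$ by $(b,j)$. With $w_0=1$ and $w_\ell=\sqrt{\lambda_\ell/D_\ell}$, define

$$
(\Phi y)_{b,j}=w_b\,u_b[y](t_j),\qquad H_0=\frac{\pi\theta}{n}\,\Phi D\Phi^\top,\qquad\Sigma=\operatorname{diag}\big(\tilde\sigma_b(t_j)\big).
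$$

The $3n\times4$ matrix $\Phi$ is injective and has bounded entries. Hence $H_0\succeq0$ has the same range as $\Phi$, and $\lambda_{\max}(H_0)\le\operatorname{tr}H_0=O(\theta)$.

Let $S$ be the shift $(Sx)_{b,j}=x_{b,j+1}$. Then $S\Phi=\Phi R$, so $S$ commutes with $H_0$. Since $\frac\pi n\Phi^\top\Sigma\Phi=\sum_bw_b^2\tilde W^b$, we obtain

$$
S^{-1}(I-H_0\Sigma)\Phi=\Phi(I+\theta\tilde A). \tag{7}
$$

### B.5 Main result

*Proof of Theorem 2(b).* Suppose first that $\beta$ is close to $1$, and take $n=\lfloor2\pi\kappa_0/\alpha\rfloor$. Then $\kappa\le\kappa_0$, $\theta\le\theta_0$, and $\theta=O(\alpha)$.

**Rotating frame.** Write $\zeta_k=(S^{-k}x_k,S^{-k}m_{k-1})$. Suppose the product of gradient and momentum in this frame has the signs $\Sigma$. Then a step of (1) with $H=H_0$ is the linear map

$$
B(X,M)=\big(S^{-1}(I-\Sigma H_0)X,\ S^{-1}(\beta M+\alpha H_0X)\big).
$$

The subspace $\ker H_0\times\mathbb R^{3n}$ is invariant, and the eigenvalues on it have modulus $1$ or $\beta$. Identify the quotient with $\mathbb R^4$ through $H_0X=\Phi y$. By (7), $B$ acts on it as $I+\theta\tilde A$. Hence $\rho>1$ is a simple eigenvalue of $B$, strictly largest in modulus.

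Normalize its eigenvector $\zeta^\star=(X^\star,M^\star)$ by $H_0X^\star=\Phi y^\star$. The updated momentum $m^\star=\beta M^\star+\alpha\Phi y^\star$ satisfies $\rho M^\star=S^{-1}m^\star$, so

$$
m^\star=\alpha\,(I-\beta\rho^{-1}S^{-1})^{-1}\Phi y^\star=\frac\alpha\theta\,\Phi\tilde y^\circ.
$$

At $\zeta^\star$, the gradient and the updated momentum therefore have no zero coordinates, and their product has exactly the signs $\Sigma$.

**Invariant cone.** Write $\zeta=a\zeta^\star+\zeta'$, with $\zeta'$ in the complementary invariant subspace of $B$. Choose a norm on that subspace for which $\|B\zeta'\|\le\rho'\|\zeta'\|$, where $\rho'<\rho$. For small $\nu>0$, the signs remain strict on the closure of

$$
\mathcal K=\{\zeta:\|\zeta'\|<\nu a\},
$$

apart from the origin. On $\mathcal K$, the quantities $a$, $\|\zeta\|$ and $\|H_0X\|$ are comparable.

Call a step *$\delta$-perturbed* if it uses a gradient within $\delta\|x\|$ of $H_0x$, and multiplies each coordinate of the displacement by a factor in $[1-\delta,1+\delta]$. These conditions are invariant under $S$. For small $\delta$, such a step from $\zeta\in\mathcal K$ has the same signs, so it leads to $B\zeta+O(\delta a)$. The new components satisfy

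$$
a_+\ge(\rho-O(\delta))\,a,\qquad\|\zeta'_+\|\le(\rho'\nu+O(\delta))\,a.
$$

We can thus fix $\delta\in(0,\theta)$ such that

$$
\text{every $\delta$-perturbed step preserves $\mathcal K$ and gives }a_+\ge\tfrac{1+\rho}2\,a. \tag{8}
$$

**Conclusion.** The positive definite matrices with $\|H-H_0\|<\delta/2$ form a nonempty open set, and they satisfy $\lambda_{\max}(H)=O(\alpha)$. By (8), $\|x_k\|$ and hence the loss grow exponentially whenever $\zeta_1\in\mathcal K$.

For $\beta$ bounded away from $1$, take $d=1$, $H\in(2,3)$, and the cone $0<r_1<1$. Case 3 of Appendix A.3 applies, and it suffices to enlarge $C$. ∎

## Appendix C. Proofs for the Adaptive Algorithm

### C.1 Local stability

*Proof of Theorem 3.* Translate $x^\star$ to $0$. The inequality $v_k\le\beta_2v_{k-1}+(1-\beta_2)g_k^2$ gives

$$
0\le\hat v_k\le\max_{j\le k}g_j^2. \tag{9}
$$

Multiply gradient and momentum by $\eta/\epsilon$. Ano then has the form (1), with gradient $Hx+o(\|x\|)$ and with the displacement multiplied by $\epsilon/(\sqrt{\hat v_k}+\epsilon)$. By (9), this factor is as close to $1$ as we wish while the run has stayed in a small enough neighborhood of $0$.

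(a) Frozen Ano is robustly stable under either hypothesis, by Appendices B.1 and A.3. Choose $K$ such that $K$ frozen steps divide $\|\xi\|$ by at least $4$. We claim that there is $\delta>0$ such that $\|\xi_{k+K}\|\le\frac12\|\xi_k\|$ whenever $\max_{j\le k}\|\xi_j\|\le\delta$.

Suppose not, and take counterexamples with $\delta\to0$. Divide each by $\|\xi_k\|$. Pass to a subsequence on which the normalized starting states converge and the $K$ sign vectors are constant. The limit is a frozen trajectory for some choice of the values of $\operatorname{sign}(0)$. It starts with norm $1$ and ends with norm at least $\frac12$, a contradiction.

Each step multiplies the norm by at most a constant. The claim can therefore be iterated from any sufficiently small $\xi_1$, which proves (a).

(b) By the mean value theorem, $g_{k+1}=(1-s_k\operatorname{sign}r_k)g_k$, where $s_k$ is as close to $H$ as we wish while the run has stayed near $0$. The ratio obeys (2) with $s_k$ in place of $h$.

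In Case 3 of Appendix A.3, choose $r_-\in(a_{n-1},F(1))$. Then $F$ maps $[r_-,1]$ into its interior, all intermediate signs are strict, and $\mu_n>1$. These properties survive small changes of the $n$ coefficients of an excursion. Since $r_1=1$, the gradient grows by at least a fixed factor greater than $1$ every $n$ steps, until the run leaves the neighborhood.

(c) While the run has stayed in a small neighborhood, its steps are $\delta$-perturbed in the sense of Appendix B.5. By (8), every run with $\zeta_1\in\mathcal K$ leaves that neighborhood. The scalar examples $H\in(2,3)$ are covered by (b). ∎

### C.2 Lemma for the second moment

**Lemma 4 (Strict balance).** *Let $n$ be as in Theorem 4, and put $q=(1+h_n)^2$. There is $u>0$, different from $1,q^{-1},\dots,q^{1-n}$, such that*

$$
nu=\sum_{i=0}^{n-1}q^{-i}\operatorname{sign}(q^{-i}-u).
$$

*Proof.* It suffices to find $J\in\{1,\dots,n-1\}$ for which

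$$
u=\frac1n\Big(\sum_{i<J}q^{-i}-\sum_{J\le i<n}q^{-i}\Big)\quad\text{satisfies}\quad1<q^Ju<q.
$$

For $n=2,3$, take $J=1$. The condition becomes $q>3$ and $q^2-4q-1>0$, respectively. Both hold, because $h_n>1.2$ gives $q>4.84$.

For $n=4^J$ with $J\to\infty$, we have $q=4+O(2^{-n})$. Hence $q^J/n\to1$ and $nu\to4/3$, so $q^Ju\to4/3$. ∎

### C.3 Main result

*Proof of Theorem 4.* We first omit bias correction. Put $\delta=1-\beta_2$ and $s(v)=\eta\lambda/(\sqrt v+\epsilon)$. Since $\eta\lambda>2\epsilon$, there is $v^\star>0$ with $s(v^\star)=h_n$.

**Reference orbit.** At $\delta=0$ and $v=v^\star$, the algorithm is frozen Ano with $h=h_n$. Because $\beta>b_n$, Case 3 of Appendix A.3 applies with $N=n$. The fixed point of $F$ in $I$ gives an orbit with $x_{k+n}=-x_k$ and strict momentum signs.

Its squared gradients are $Yq^{-i}$ for $0\le i<n$, where $Y$ is the value at the descent step. Choose $Y=v^\star/u$, with $u$ from Lemma 4. Then the signs of $g_k^2-v^\star$ are also strict.

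**The return map.** Fix both sign patterns, and use the coordinates $z=\log g_k^2$, $v=v_{k-1}$ and $r=r_k$. One step acts on the first two by

$$
v_+=(1-\delta)v\pm\delta e^z,\qquad z_+=z+2\log\big(s(v_+)\pm1\big),
$$

with the two signs prescribed by the patterns. This map has Jacobian determinant exactly $1-\delta$. Starting at the descent step, the $n$-step map has the form

$$
(z,v)\mapsto\big(z+\Lambda(v)+\delta\,U(z,v,\delta),\ \ v+\delta\,V(z,v,\delta)\big),
$$

where $U$ and $V$ are smooth and $\Lambda(v)=2\log\mu_n(s(v))$. We have $\Lambda(v^\star)=0$ and $\Lambda'(v^\star)<0$. By Lemma 4,

$$
V(z,v^\star,0)=n(ue^z-v^\star).
$$

At $(z,v,\delta)=(\log Y,v^\star,0)$, the equations $\Lambda+\delta U=0$ and $V=0$ therefore hold. Their Jacobian determinant in $(z,v)$ is $-nv^\star\Lambda'(v^\star)>0$. The implicit function theorem gives a fixed point of the return map within $O(\delta)$ of $(\log Y,v^\star)$.

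**Attraction.** Let $Q$ be the derivative of the return map at this fixed point. For small $\delta>0$,

$$
\begin{aligned}
\det Q&=(1-\delta)^n\in(0,1),\\
\det(I-Q)&=-\delta\,nv^\star\Lambda'(v^\star)+O(\delta^2)>0,\\
\det(I+Q)&=4+O(\delta)>0.
\end{aligned}
$$

These three inequalities place both eigenvalues of $Q$ inside the unit circle.

With the signs fixed, $r$ does not affect $(z,v)$. By (2), its own return map is affine, with slope $\beta^ng_k/g_{k+n}=-\beta^n$ on the cycle. It thus has an attracting fixed point within $O(\delta)$ of the reference value.

All signs were strict at $\delta=0$, so near the new cycle they are the signs that Ano actually computes. The true return map is therefore a contraction near its fixed point, in a suitable norm. Along the cycle $v_k=v^\star+O(\delta)$, so $s_k=h_n+O(\delta)$.

Finally, bias correction changes the return map at time $k$ by $O(\beta_2^k)$. For large $k$, the perturbed maps preserve a small ball around the fixed point, and their orbits in that ball converge to it. ∎
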